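# Certifying Compound Decisions with Estimated Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who selects among $n$ units using noisy estimates may want to know which selections an oracle would endorse. This paper answers that question without restricting the unit-level effects or their dependence on precision. I assume that estimates are Gaussian and that squared standard errors are independent scaled chi-square variables with $k\ge4$ degrees of freedom. I construct intervals that, in finite samples and for every fixed list of parameters, simultaneously cover all $n$ scores used by the best permutation-equivariant rule. They also cover the usual empirical Bayes conditional means. Let $\epsilon^2=\sqrt k\log n/n$. If $\epsilon\to0$, $k$ grows at least as a power of $n$, and the parameter distributions are tight, all but an arbitrarily small fraction of the intervals have length $O(\epsilon\log(1/\epsilon))$. This order is optimal at every effect distribution satisfying upper and lower density bounds. At those distributions, certification of the oracle's top third has a threshold at $k\asymp n^2/\log^2n$. Below it, a fraction tending to one of the oracle's decisions can be certified. Above it, no procedure valid for all effect distributions certifies a fixed positive fraction with limiting probability greater than its error level.

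## 1 Introduction

Economists often choose among schools, hospitals or neighborhoods on the basis of one estimate and one standard error per unit. A leading example is Bergman et al. (2024), who direct families with housing vouchers toward neighborhoods with high estimated economic mobility. Such choices are usually built to imitate an oracle who knows how effects and precisions are distributed in the population. It is then natural to ask which of the oracle's decisions the data reveal with confidence.

Petrou-Zeniou (2026) poses this question and addresses it with a simultaneous confidence band for the oracle's conditional means. His analysis treats standard errors as known and units as independent draws from one distribution. Its bootstrap guarantee is asymptotic, and requires the law of the effects to vary with precision with Hölder smoothness above nine, within a class specified by the researcher. This leaves open how much can be certified without such restrictions. It also leaves open what is being certified when the units, like the census tracts of one city, form a fixed population.

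With known standard errors, the fixed-population question meets a basic obstacle. The classical benchmark is the best permutation-equivariant rule, which knows the list of parameters but not which unit has which. If standard errors are known and distinct, they reveal the assignment, and this oracle knows every effect. Ignatiadis and Kankanala (2026, Remark 2) give this as the reason that heteroskedastic empirical Bayes theory avoids the fixed-parameter setting. Inference on such an oracle is inference on the effects themselves, which Mogstad et al. (2024) find to be largely uninformative for neighborhoods.

This paper starts from the observation that standard errors are estimated. A standard error with $k$ degrees of freedom determines log precision only to within about $k^{-1/2}$. When precisions are spread out, roughly $n/\sqrt k$ units could therefore have produced any given observation. I show that this number determines what can be certified. The results assume Gaussian estimates and independent chi-square variance estimates with a common $k\ge4$.

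First, Theorem 4.1 gives finite-sample intervals that simultaneously cover the scores of the permutation-equivariant oracle and the conditional means of the distributional oracle. The parameters may be fixed or random, unbounded, and arbitrarily related within a unit.

Second, Theorems 4.2 and 4.3 determine the optimal length. Write $\epsilon^2=\sqrt k\log n/n$, and suppose that $\epsilon\to0$ and that $k$ is at least a power of $n$. For tight parameter distributions, most of the intervals have length $O(\epsilon\log(1/\epsilon))$. At any distribution satisfying the density bounds of Assumption 4.1, no procedure that is valid for all distributions does better in order. The upper bound extends to smaller $k$ with at most one more logarithm.

Third, under the same density bounds, Theorem 5.1 locates the boundary between informative and uninformative inference at $k\asymp n^2/\log^2n$. The model with known standard errors corresponds to $k=\infty$, on the uninformative side. Designs in which $k$ grows no faster than $n$ lie on the informative side.

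My procedure is an $F$-localization in the sense of Ignatiadis and Wager (2022): it projects a confidence set for the distribution of the data. I use a multiscale set of the kind in Li et al. (2020). Petrou-Zeniou (2026) finds localizations based on distribution functions and kernel estimates to be conservative. In the regime above, the multiscale version loses at most a constant factor. The sampling model has been studied by Gu and Koenker (2017), Ho (2025) and Zhao and Sugasawa (2026). Ho obtains nearly parametric regret for fixed $k$, and I use a form of his extension of Tweedie's formula. Bounding the derivative of a mixture density by the density itself is a theme of Jiang and Zhang (2009) and Chen and Wu (2026). I need a local version that is uniform in $k$.

Comparisons between the two oracles go back to Hannan and Robbins (1955), and have been sharpened by Greenshtein and Ritov (2009) and Liang and Han (2025). Those results concern risk summed over units. Simultaneous coverage requires an exponential bound for each unit, which Section 3 provides. Its proof hides one observation among draws from a shared mixture component, a device used in the study of privacy under shuffling (Balle et al., 2019; Feldman et al., 2021). The lower bounds combine sparse random alternatives (Ingster, 1997) with perturbations of a Gaussian prior (see Polyanskiy and Wu, 2021).

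Section 2 defines the model and the oracles. Section 3 compares the oracles unit by unit. Section 4 presents the intervals and their optimality, and Section 5 treats selection. Section 6 concludes. The remaining proofs are in the appendices.

## 2 Setup, Notation, and Inferential Objectives

Units $i=1,\dots,n$, with $n\ge2$, are independent. Unit $i$ has effect $\theta_i$ and sampling variance $\sigma_i^2$. Given these, the researcher observes independent variables
$$
\hat\theta_i\sim\mathcal N(\theta_i,\sigma_i^2),\qquad \hat\sigma_i^2\sim\sigma_i^2\chi^2_k/k,\qquad k\ge4. \tag{1}
$$
This holds exactly for the mean and standard error of $k+1$ Gaussian measurements.

Write $u_i=\log\sigma_i^2$, $\vartheta_i=(\theta_i,u_i)$, $V_i=\log\hat\sigma_i^2$ and $X_i=(\hat\theta_i,V_i)$. I let $\vartheta_i\sim G_i$ for arbitrary laws $G_i$ on $\mathbb R^2$, and put $G=n^{-1}\sum_iG_i$. Point masses give the fixed-parameter problem of Robbins (1951). Equal $G_i$ give the i.i.d. empirical Bayes model.

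For $x=(t,v)$, I always write $s=e^{v/2}$. With $a=k/2$ and $\varphi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, the likelihood is
$$
p_\vartheta(x)=\varphi_\sigma(t-\theta)\,q(v-u),\qquad q(y)=\frac{a^ae^{-a}}{\Gamma(a)}\,e^{-a(e^y-1-y)}.
$$
By Stirling's formula, the leading factor of $q$ is $\sqrt{a/2\pi}\,(1+O(1/a))$.

For a law $H$, let $f_H=\int p_\vartheta\,dH$, and let $P_H$ be the law with density $f_H$. The posterior is $w_{H,x}(d\vartheta)=p_\vartheta(x)H(d\vartheta)/f_H(x)$. I write $w(g)$ for $\int g\,dw$.

### Two Oracles

The *distributional oracle* knows $G$. It gives unit $i$ the score $\mu_G(X_i)$, where $\mu_H(x)=w_{H,x}(\theta)$.

The *permutation oracle* knows the unordered list of realized parameters. Its score is $\mu_i^*=\Pi_i(\theta)$, where
$$
\Pi_i(g)=\frac{\sum_\pi g(\vartheta_{\pi(i)})\prod_jp_{\vartheta_{\pi(j)}}(X_j)}{\sum_\pi\prod_jp_{\vartheta_{\pi(j)}}(X_j)}
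$$
and the sums run over all permutations. For any fixed list, selecting the $\lfloor n/3\rfloor$ largest $\mu_i^*$ maximizes the expected total effect among all permutation-equivariant selections of that size (see Weinstein, 2021).

Both scores are conditional means. Let $I$ be an independent uniform index. Then $w_{G,X_I}$ is the law of $\vartheta_I$ given $X_I$. By Bayes' rule after a uniform relabeling, $\Pi_I$ is its law given $X_I$, the unordered other observations and the unordered parameters. Also $\sum_i\Pi_i(g)=\sum_ig(\vartheta_i)$.

Both oracles observe $\hat\sigma_i$, as the researcher does. The oracle in Petrou-Zeniou (2026) observes $\sigma_i$, and I make no coverage claim for its scores.

### Honest Uncertainty Quantification

Fix $\alpha\in(0,1)$. A procedure reports either an interval for each score or a collection of statements about which units an oracle selects. I call it *honest* for that oracle if, under i.i.d. sampling,
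$$
\liminf_{n\to\infty}\ \inf_G\ \Pr(\text{all reported statements are true})\ge1-\alpha,
$$
with the infimum over all laws on $\mathbb R^2$. For the permutation oracle, validity at every fixed list implies honesty, by conditioning on the list. My lower bounds assume only honesty.

Throughout, $k$ may depend on $n$, and
$$
\epsilon=\Big(\frac{\sqrt k\,\log n}{n}\Big)^{1/2},\qquad L=\log\frac1\epsilon,\qquad r=\epsilon L\Big(1+\frac Lk\Big).
$$
I use $L$ and $r$ only when $\epsilon$ is small.

## 3 Reduction to the Distributional Oracle

The score $\mu_i^*$ is a ratio of permanents that depends on every observation. The following lemma controls it without evaluating either permanent. Its proof does not use the form of the likelihood.

**Lemma 3.1.** *Fix $x$. Suppose a set $A$, a probability density $\nu$ and a number $\gamma>0$ satisfy*
$$
p_\vartheta(y)\ge\gamma\,p_\vartheta(x)\,\nu(y)\qquad\text{for all $y$ and all }\vartheta\in A. \tag{2}
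$$
*Put $N=n\gamma f_G(x)$. For every bounded $g$ that vanishes outside $A$,*
$$
\mathbb E\big[(\Pi_I(g))_+\mid X_I=x\big]\le\frac1{eN}\exp\{N\,w_{G,x}(e^g-1)\}.
$$

*Proof.* Condition on $X_I=x$, and let $\pi_j=\gamma p_{\vartheta_j}(x)\mathbb 1_A(\vartheta_j)$. Integrating (2) shows that $\pi_j\le1$. By (2), each $X_j$ with $j\ne I$ can be generated by tossing a coin with success probability $\pi_j$, then drawing from $\nu$ on success and from a residual density otherwise. Let $U$ consist of $I$ and all successes.

For $j\in S$, the joint law on the event $\vartheta_I\in A$ is
$$
\Pr(I=j,\ U=S,\ d\boldsymbol\vartheta)=\frac1N\prod_{l\in S}\pi_l\prod_{l\notin S}(1-\pi_l)\prod_lG_l(d\vartheta_l). \tag{3}
$$
The right side is the same for all $j\in S$.

Now reveal the ordered parameters, the set $U$, the observations outside $U$, and the unordered draws from $\nu$. This determines everything the permutation oracle knows. It also determines whether $\vartheta_I\in A$, since that happens exactly when all parameters indexed by $U$ lie in $A$. Given $(\boldsymbol\vartheta,U)$, the revealed observations are independent of $I$. By (3), the conditional mean of $g(\vartheta_I)$ is therefore $|U|^{-1}\sum_{l\in U}g(\vartheta_l)$ if $\vartheta_I\in A$, and zero otherwise.

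Let $Q$ be the law under which $\vartheta_l\sim G_l$ independently, all $n$ coins are tossed, and $S$ is the set of successes. Jensen's inequality and (3) bound the expectation in the lemma by
$$
\frac1N\,\mathbb E_Q\Big(\sum_{l\in S}g(\vartheta_l)\Big)_+\le\frac1{eN}\prod_l\Big(1+\gamma\int p_\vartheta(x)(e^g-1)\,dG_l\Big),
$$
where I used $y_+\le e^{y-1}$. The inequality $1+y\le e^y$ completes the proof. ∎

The number $N$ measures how many units can stand in for the one observed at $x$. To handle unbounded parameters, I cover the parameter space by four overlapping sets that satisfy (2). This produces the following radius. Put
$$
\ell=\log(8n^5/\alpha),\qquad b=(16n^{3/2}/\alpha)^{1/(k-1)}.
$$
Given $x$, let $h$ be $(\theta-t)/s$ clipped to $[-b\sqrt k,\,b\sqrt k]$, and let
$$
\eta=\Big(\frac{s(\theta-t)}{\sigma^2},\ \frac{\sqrt k}2\Big(1-\frac{s^2}{\sigma^2}\Big)\Big).
$$
For a law $H$, define
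$$
R^2=w_{H,x}\big(1+|\eta|^2+h^2e^{|h|/b}\big),\qquad N=\frac{n\,s f_H(x)}{60R^2\sqrt k},\qquad \rho=11R\sqrt{\frac\ell N}+\frac{b\ell}N. \tag{4}
$$
Set $d_H(x)=s(7\rho+n^{-1/2})$ if $\rho\le R$, and $d_H(x)=\infty$ otherwise.

**Proposition 3.1.** *Under (1), for all $G_1,\dots,G_n$,*
$$
\Pr\big(|\mu_i^*-\mu_G(X_i)|\le d_G(X_i)\text{ for all }i\big)\ge1-\alpha/2.
$$

The proof is in Appendix A. The radius depends on the parameters only through $G$, so a confidence set for $G$ suffices for inference on both oracles.

## 4 Methods

### 4.1 Multiscale Procedure for Inference

Let $P_n$ be the empirical law of the $X_i$. A rectangle is a product of two intervals, possibly unbounded.

> **Algorithm 4.1.**
>
> **Localization.** Let $\widehat{\mathcal G}$ be the set of all laws $H$ such that, for every rectangle $E$,
> $$\big|\sqrt{P_H(E)}-\sqrt{P_n(E)}\big|\le2\sqrt{\ell/n}.$$
>
> **Projection.** Report
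> $$\widehat{CS}(x)=\Big[\inf_{H\in\widehat{\mathcal G}}\{\mu_H(x)-d_H(x)\},\ \sup_{H\in\widehat{\mathcal G}}\{\mu_H(x)+d_H(x)\}\Big].$$
> If $\widehat{\mathcal G}$ is empty, report $\mathbb R$.

The only inputs besides the data are $k$ and $\alpha$.

**Theorem 4.1 (Coverage).** *Under (1), for every $n\ge2$, $k\ge4$ and $G_1,\dots,G_n$, there is an event of probability at least $1-\alpha$ on which*
$$
\mu_G(x)\in\widehat{CS}(x)\ \text{ for all }x,\qquad \mu_i^*\in\widehat{CS}(X_i)\ \text{ for all }i.
$$

The proof is in Appendix A.

**Remark 4.1.** If the degrees of freedom differ across units, the algorithm can be run within each group having a common $k$, with $\alpha$ divided among the groups. It then covers the oracles that condition on $k$. If the $\sigma_i$ are known, multiplying each $\sigma_i^2$ by a simulated $\chi_k^2/k$ produces (1). The theorem then applies to oracles that see only these perturbed standard errors. ∎

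### 4.2 Optimal Length

**Theorem 4.2 (Upper bound).** *Let $\mathcal T$ be a tight family of laws on $\mathbb R^2$, and let $\delta>0$. There is a constant $C=C(\mathcal T,\delta,\alpha)$ such that, if $\epsilon\to0$, then*
$$
\Pr\big(\#\{i:\ |\widehat{CS}(X_i)|>Cr\}>\delta n\big)\to0,
$$
*uniformly over all $G_1,\dots,G_n$ whose average lies in $\mathcal T$.*

The proof is in Appendix B. For fixed parameters, tightness holds whenever $n^{-1}\sum_i(|\theta_i|+|\log\sigma_i|)$ is bounded.

The matching lower bound holds at each distribution of the following kind.

**Assumption 4.1.** The $\vartheta_i$ are i.i.d. from a fixed $G$ with a density $g_G$ supported on $\mathbb R\times[\underline u,\bar u]$. For some $M<\infty$, on this set,
$$
M^{-1}e^{-M\theta^2}\le g_G(\theta,u)\le M/(1+\theta^4).
$$

For example, $\theta$ may be Gaussian and independent of a uniformly distributed $u$.

**Theorem 4.3 (Lower bound).** *Let Assumption 4.1 hold. Suppose $\epsilon\to0$ and $k\ge n^{c_0}$ for some $c_0>0$. For every $\delta>0$ there is $c>0$ such that any intervals $CS_1,\dots,CS_n$ that are honest for either oracle satisfy*
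$$
\limsup_{n\to\infty}\ \Pr\big(\#\{i:\ |CS_i|\le cr\}\ge\delta n\big)\le\alpha.
$$

The proof is in Appendix C. The term $\alpha$ cannot be removed, since an honest procedure may report anything on an event of probability $\alpha$.

Under the conditions of Theorem 4.3, the optimal median length thus has exact order
$$
\frac{k^{1/4}\sqrt{\log n}}{\sqrt n}\ \log\frac{n}{\sqrt k\,\log n}.
$$
The same holds for every other fixed quantile of the lengths. The order is the same for the two oracles, so giving up the i.i.d. model costs at most a constant factor.

## 5 Application: The Top-Third Selection Revisited

Suppose an oracle selects the $\lfloor n/3\rfloor$ units with the highest scores, with any rule for ties. The intervals yield certificates in the usual way:

- A unit is certified as selected if fewer than $\lfloor n/3\rfloor$ other units have an upper endpoint at or above its lower endpoint.
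- A unit is certified as not selected if at least $\lfloor n/3\rfloor$ units have a lower endpoint above its upper endpoint.

By Theorem 4.1, all certificates are correct for both oracles with probability at least $1-\alpha$, whatever the parameters.

**Theorem 5.1 (Certification threshold).** *Let Assumption 4.1 hold.*

*(a) If $k\log^2n/n^2\to0$, the fraction of units certified by this rule tends to one in probability.*

*(b) If $k\log^2n/n^2\to\infty$, then every certification procedure that is honest for either oracle satisfies, for every $\delta>0$,*
$$
\limsup_{n\to\infty}\ \Pr(\text{at least $\delta n$ units are certified})\le\alpha.
$$

Parts (a) and (b) are proved in Appendices B and C. Part (b) applies whether or not the procedure is based on intervals.

The threshold compares $n/\sqrt k$ with $\log n$. When a unit has many more than $\log n$ statistical neighbors, they determine its score accurately enough for simultaneous inference. When it has far fewer, the effects in a few narrow ranges of precision can be changed without detection, and the oracle's decisions there change with them.

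## 6 Conclusion

In the Gaussian model with estimated standard errors, finite-sample inference on oracle decisions needs neither a common effect distribution nor a restriction on precision dependence. The length of optimal intervals and the possibility of certification are governed by the ratio of $n/\sqrt k$ to $\log n$.

The results rely on the exact sampling law (1). The constants in Algorithm 4.1 are conservative, and I have not studied its computation. I also leave open the optimal logarithmic factors when $k$ grows more slowly than every power of $n$, and the certified fraction when $k\asymp n^2/\log^2n$.

## Appendix A: Coverage Proofs

### A.1 Proof of Proposition 3.1

Take $H=G$ in (4). Fix $x$ with $\rho\le R$, and write $w=w_{G,x}$.

*Step 1: Four minorizations.* For $y=(t',v')$, put
$$
Y_1=\frac{t'-t}s,\qquad \xi=e^{v'-v}-1,\qquad Y_2=\frac{Y_1^2+k\xi}{\sqrt k}.
$$
Expanding the likelihood gives
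$$
\log\frac{p_\vartheta(y)}{p_\vartheta(x)}=\eta_1Y_1+\eta_2Y_2-\frac{Y_1^2}2-a\{\xi-\log(1+\xi)\}. \tag{A.1}
$$
For $\iota\in\{-1,1\}^2$, define
$$
A_\iota=\{\vartheta:\ \iota_j\eta_j\ge-2R,\ j=1,2\},\qquad C_\iota=\{y:\ 0\le\iota_jY_j\le1/(2R),\ j=1,2\}.
$$
On $C_\iota$ we have $|\xi|\le5/(8\sqrt k)$ and $\xi\le1/4$. Since $\xi-\log(1+\xi)\le\xi^2$ for $|\xi|\le1/2$, the right side of (A.1) is at least $-2-\frac18-\frac{25}{128}>-\frac73$ on $A_\iota\times C_\iota$.

Also $dt'\,dv'=s\,dY_1\,dY_2/\{\sqrt k(1+\xi)\}$, so $C_\iota$ has area at least $s/(5R^2\sqrt k)$. As $e^{-7/3}/5>1/60$, condition (2) holds on $A_\iota$ with $\nu$ uniform on $C_\iota$ and $\gamma=s/(60R^2\sqrt k)$. The resulting $N$ is the one in (4).

*Step 2: Decomposition.* Let $A_0=\bigcap_\iota A_\iota$. Markov's inequality gives $w(A_0)\ge3/4$. Partition the parameter space into sets $B_\iota\subset A_\iota$ according to the signs of $\eta$. Put $\tilde h=h-w(h)$ and
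$$
\beta=\min\Big\{\frac1b,\ \frac{\sqrt{\ell/N}}{6R}\Big\},\qquad
g_\iota=\beta\Big[\tilde h\,\mathbb 1_{B_\iota}-\frac{w(\tilde h\mathbb 1_{B_\iota})+\rho}{w(A_0)}\,\mathbb 1_{A_0}\Big].
$$
Then $g_\iota$ vanishes outside $A_\iota$, and
$$
w(g_\iota)=-\beta\rho,\qquad |g_\iota|\le\beta(|h|+4R),\qquad \sum_\iota g_\iota\ge\beta(\tilde h-6\rho).
$$

The condition $\rho\le R$ implies $\beta R\le1/66$. Splitting at $|h|=R$ gives
$$
w(g_\iota^2e^{|g_\iota|})\le50e^{5\beta R}\beta^2R^2\le60\beta^2R^2.
$$
The definition of $\rho$ gives $\rho\ge30\beta R^2+\ell/(N\beta)$. Using $e^y-1\le y+y^2e^{|y|}/2$, we obtain $Nw(e^{g_\iota}-1)\le-\ell$. Also $N\beta\rho\ge\ell\ge4$. Markov's inequality and Lemma 3.1 now yield
$$
\Pr\big(\Pi_I(\tilde h)>7\rho\mid X_I=x\big)\le\frac{4e^{-\ell}}{eN\beta\rho}\le e^{-\ell}.
$$

The same bound holds for $-h$. Integrating over $x$ and summing over units shows that, outside an event of probability $2ne^{-\ell}\le\alpha/4$, every unit with $\rho\le R$ has $|\Pi_i(h)-w_{G,X_i}(h)|\le7\rho$.

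*Step 3: Clipping.* The clipping error at $x$ is $c_x=(|\theta-t|/s-b\sqrt k)_+$. The variable $T_k=(\hat\theta_I-\theta_I)/\hat\sigma_I$ has Student's law with $k$ degrees of freedom. Integrating its density gives
$$
\mathbb E\,|T_k|\mathbb 1\{|T_k|>b\sqrt k\}\le2(1+b^2)^{-(k-1)/2}\le\frac{\alpha}{8n^{3/2}}.
$$
Both $\Pi_I$ and $w_{G,X_I}$ are conditional laws of $\vartheta_I$. Hence $\sum_i\{\Pi_i(c_{X_i})+w_{G,X_i}(c_{X_i})\}$ has mean at most $\alpha/(4\sqrt n)$. It exceeds $n^{-1/2}$ with probability at most $\alpha/4$. Together with Step 2, this proves the proposition. ∎

### A.2 Proof of Theorem 4.1

For a fixed rectangle $E$, the count $nP_n(E)$ is a sum of independent Bernoulli variables with total mean $\lambda=nP_G(E)$. Chernoff's bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$$
\Pr\big(|\sqrt{nP_n(E)}-\sqrt\lambda|>\sqrt\ell\big)\le2e^{-\ell}.
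$$
Apply this to the at most $n^4$ rectangles whose endpoints are marginal $j/n$-quantiles of $P_G$, for $0\le j\le n$. Every rectangle lies between two of these, the inner one possibly empty, whose probabilities differ by at most $4/n$. The deviation for an arbitrary rectangle is then at most $\sqrt\ell+2\le2\sqrt\ell$. Thus
$$
\Pr(G\in\widehat{\mathcal G})\ge1-2n^4e^{-\ell}=1-\frac{\alpha}{4n}. \tag{A.2}
$$
The theorem follows from (A.2) and Proposition 3.1. ∎

## Appendix B: Length Proofs

In Sections B.1 and B.2, assume $\epsilon\le e^{-2}$ and $G,H\in\widehat{\mathcal G}$. Constants there depend only on $\alpha$ unless indicated. For every rectangle,
$$
\big|\sqrt{P_H(E)}-\sqrt{P_G(E)}\big|\le4\sqrt{\ell/n}. \tag{B.1}
$$
Define the maximal function
$$
m(v)=1\vee\sup_{y\ge k^{-1/2}}\frac{P_G(|V-v|\le y)}y.
$$
It satisfies
$$
m(v')\le m(v)\big(1+\sqrt k\,|v'-v|\big). \tag{B.2}
$$

### B.1 Envelope and Interpolation Lemmas

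**Lemma B.1.** *Let $\bar h=(\theta-t)/s$ and $W=1+|\eta|^2+\bar h^2e^{\min(|\bar h|,\sqrt k)}$. For all $\vartheta$ and $x$,*
$$
s\,p_\vartheta(x)\,W\le C\sqrt k\,e^{-c\sqrt k|v-u|}, \tag{B.3}
$$
*with universal constants. Moreover, $sf_H(x)\,w_{H,x}(W)\le Cm(v)$.*

*Proof.* Put $y=v-u$ and $z=(\theta-t)/\sigma$. Then
$$
sp_\vartheta(x)=e^{y/2}\varphi_1(z)q(y),\qquad \eta=\big(ze^{y/2},\ \sqrt k(1-e^y)/2\big),\qquad \bar h=ze^{-y/2}.
$$
Use $\min(|\bar h|,\sqrt k)\le2|z|+\sqrt k\,\mathbb 1\{y<-1\}$ and maximize over $z$. The left side of (B.3) is at most
$$
C\sqrt k\,e^{y/2-a(e^y-1-y)}\big\{1+e^y+k(1-e^y)^2+e^{-y+\sqrt k\,\mathbb 1\{y<-1\}}\big\}.
$$
There are three cases.

- For $|y|\le1$, this is at most $C\sqrt k(1+ky^2)e^{-cky^2}$.
- For $y>1$, it is at most $Ck^{3/2}e^{-ky/8}$, since $a(e^y-1-y)\ge y^2/2+ky/8$.
- For $y<-1$, it is at most $Ck^{3/2}e^{\sqrt k-k|y|/20}$, since $e^y-1-y\ge|y|/e$ and $k\ge4$.

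Each bound implies (B.3).

By (B.1), $P_H(E)\le2P_G(E)+32\ell/n$. Since $\ell/n\le Ck^{-1/2}$, we get $P_H(|V-v|\le y)\le Cm(v)y$ for all $y\ge k^{-1/2}$. The density $q$ gives mass at least $c$ to $[-k^{-1/2},k^{-1/2}]$, so also $H(|u-v|\le y)\le Cm(v)y$. Integrate (B.3) over successive shells of width $k^{-1/2}$ and sum to obtain the last claim. ∎

Note that $1\le R^2\le w_{H,x}(W)$, because $b\ge1$. The next lemma recovers an analytic function and its gradient from local averages.

**Lemma B.2.** *For each $A\ge1$ there are $c_A\in(0,1]$ and $C_A$ with the following property. Let $J\ge2$. Let $g$ be holomorphic near $\{z\in\mathbb C^2:|z_1|,|z_2|\le3\}$ and bounded by $e^{AJ}$ on this set. Suppose that, for each real $z$ with $|z|\le1$, the average of $g$ over the square with center $z$ and side $c_A/J$ has modulus at most $\tau e^{J|z|^2}$. Then*
$$
|g(0)|+J^{-1}|\nabla g(0)|\le C_A(\tau+e^{-J}).
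$$

*Proof.* Constants here depend only on $A$. Put
$$
\psi(z)=g(z)e^{-(A+1)J(z_1^2+z_2^2)},\qquad S=e^{-J}\vee\sup_{[-3,3]^2}|\psi|.
$$
Fix $z\in[-2,2]^2$ and add a complex number $\zeta$ to one coordinate. As a function of $\zeta$, $\psi$ is bounded by $S$ on $[-1,1]$ and by $Se^{CJ}$ on the unit disc.

In either half-disc, the harmonic measure of the semicircle is $\frac2\pi\big|\arg\frac{1+\zeta}{1-\zeta}\big|$. This is at most $C|\zeta|$ for $|\zeta|\le1/2$. Subharmonicity of $\log|\psi|$ therefore gives $|\psi|\le CS$ for $|\zeta|\le1/J$. Cauchy's estimate gives $|\nabla\psi(z)|\le CJS$, and hence
$$
|\nabla g(z)|\le CJS\,e^{(A+1)J|z|^2}\qquad\text{on }[-2,2]^2. \tag{B.4}
$$

For real $|z|\le1$, comparing $g(z)$ with its average yields $|\psi(z)|\le\tau+Cc_AS$. Choose $c_A$ so that $Cc_A\le1/2$. For real $|z|\ge1$, we have $|\psi(z)|\le e^{-J}$ directly. Thus $S\le\max(2\tau,e^{-J})$, and (B.4) finishes the proof. ∎

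### B.2 A Pointwise Length Bound

**Proposition B.1.** *Let $\phi=sf_G(x)$ and $\Lambda(x)=1\vee\{m(v)^{3/4}/\phi\}$. There are $c,C>0$ such that, if $G\in\widehat{\mathcal G}$ and $\Lambda(x)^2r\le c$, then $|\widehat{CS}(x)|\le Cs\Lambda(x)^2r$.*

*Proof.* Write $m=m(v)$ and $\Delta f=f_H-f_G$.

*Step 1: Densities.* I first show that, at every $x$,
$$
s|\Delta f(x)|+s^2|\partial_t\Delta f(x)|\le Cr\,m(v)^{5/8}. \tag{B.5}
$$
For real $y_1,y_2$ with $\varrho=\cos y_2-y_1^2e^{-v}/k>0$, direct calculation gives
$$
|p_\vartheta(t+iy_1,\,v+iy_2)|=\varrho^{-a}\,p_\vartheta(t,\,v+\log\varrho). \tag{B.6}
$$
The right side is locally bounded uniformly in $\vartheta$, by (B.3). Every mixture density is therefore holomorphic where $\varrho>0$.

Put $J=L+\frac12\log m$, $\lambda=\sqrt{\min(J,k)}/10$, $\Omega=J/\lambda$ and
$$
g(z)=\frac sm\,\Delta f\big(t+s\lambda z_1,\ v+\lambda z_2/\sqrt k\big).
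$$
For complex $|z_1|,|z_2|\le3$, the corresponding $\varrho$ lies in $[1-17\lambda^2/k,\,1]$. By (B.6), (B.2) and Lemma B.1,
$$
|g|\le C(1+\lambda)e^{17\lambda^2}\le e^{AJ}
$$
for a constant $A$.

A square in Lemma B.2, centered at $z$, corresponds to a rectangle $E$ with area $|E|=c_A^2s/(\Omega^2\sqrt k)$. On $E$, both $sf_G$ and $sf_H$ are at most $Cm(1+\lambda|z|)$. By (B.1), the average of $g$ over the square has modulus
$$
\frac{s\,|P_H(E)-P_G(E)|}{m|E|}\le C\sqrt{\frac{\ell\,s\,(1+\lambda|z|)}{n\,m\,|E|}}\le\frac{C\epsilon\Omega}{\sqrt m}\,e^{J|z|^2}.
$$
Since $e^{-J}=\epsilon/\sqrt m$, Lemma B.2 gives
$$
s|\Delta f(x)|\le C\epsilon\Omega\sqrt m,\qquad s^2|\partial_t\Delta f(x)|\le C\epsilon\Omega^2\sqrt m.
$$
Finally, $1\le\Omega^2\le C(1+\log m)^2L(1+L/k)$. This proves (B.5).

*Step 2: Conditional means.* Let $D_H(x)=\int(\theta-t)p_\vartheta(x)\,dH$, so that $\mu_H=t+D_H/f_H$. We have the identities
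$$
(\theta-t)\varphi_\sigma(t-\theta)=\sigma^2\partial_t\varphi_\sigma(t-\theta),\qquad e^{-y}q(y)=a\int_0^\infty e^{-(a-1)\xi}q(y+\xi)\,d\xi.
$$
Together they give a form of the formula in Ho (2025, Theorem 4.1):
$$
D_H(t,v)=a\int_0^\infty e^{-a\xi}\,e^{v+\xi}\,\partial_tf_H(t,v+\xi)\,d\xi.
$$
Fubini's theorem applies because $|\theta-t|p_\vartheta(x)$ is bounded in $\vartheta$. By (B.5) and (B.2),
$$
|D_H-D_G|\le Crm^{5/8}\,a\int_0^\infty e^{-a\xi}(1+\sqrt k\,\xi)\,d\xi\le Crm^{5/8}.
$$

If $\Lambda^2r$ is small, (B.5) gives $f_H(x)\ge f_G(x)/2$. Lemma B.1 gives $\phi\le Cm$ and $|\mu_G-t|\le Cs\sqrt{m/\phi}$. Therefore
$$
|\mu_H-\mu_G|=\frac{|D_H-D_G-(\mu_G-t)\Delta f|}{f_H}\le Csr\,\frac{m^{9/8}}{\phi^{3/2}}\le Cs\Lambda^2r.
$$

*Step 3: The radius.* For the quantities (4) computed at $H$, Lemma B.1 gives $R^2\le Cm/\phi$ and $\ell/N\le C\epsilon^2m/\phi^2$. Hence $\rho\le C\Lambda^2(\epsilon+b\epsilon^2)$.

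If $k\ge\log n$, then $b\le C$. Otherwise $b\le C\sqrt n$ and $\epsilon\le(\log n)^{3/4}/\sqrt n$. In both cases $b\epsilon\le CL$. Thus $\rho\le C\Lambda^2r\le1\le R$ when $c$ is small, and $d_H(x)\le Cs\Lambda^2r$. All bounds are uniform over $H\in\widehat{\mathcal G}$, which proves the proposition. ∎

### B.3 Proofs of Theorems 4.2 and 5.1(a)

*Proof of Theorem 4.2.* By tightness, there is a bounded rectangle $E$ with $P_G(E)\ge1-\delta/4$ for all $G\in\mathcal T$ and $k\ge4$. The Hardy–Littlewood weak-type inequality for probability measures gives $\mathrm{Leb}\{v:m(v)>y\}\le C/y$ for $y\ge1$. Consequently,
$$
\int_E\Lambda\,dP_G\le1+\int_E\frac{m(v)^{3/4}}s\,dt\,dv\le C_E.
$$
The set $E\cap\{\Lambda\le4C_E/\delta\}$ thus has $P_G$-probability at least $1-\delta/2$. By Hoeffding's inequality, it contains at least $(1-\delta)n$ observations with probability tending to one. Since $r\to0$, Proposition B.1 and (A.2) complete the proof. ∎

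*Proof of Theorem 5.1(a).* The hypothesis says that $\epsilon\to0$. By passing to subsequences, assume that $k$ is constant or tends to infinity. In either case $\mu_G(X_1)$ converges in law to a continuous distribution $F$, as I now show.

If $k$ is constant, $\mu_G$ is real analytic by (B.6). It is nonconstant because $\mathrm{Cov}(\mu_G(X_1),\hat\theta_1)=\mathrm{Var}(\theta_1)>0$. Its level sets are therefore null.

If $k\to\infty$, let $\mu_\infty=\mathbb E[\theta_1\mid\hat\theta_1,u_1]$. Its derivative in $\hat\theta_1$ is a positive posterior variance divided by $\sigma_1^2$, so its law is continuous. Since $\mu_G(X_1)=\mathbb E[\mu_\infty\mid X_1]$, every bounded continuous $\psi$ satisfies
$$
\|\mu_G(X_1)-\mu_\infty\|_2\le\|\psi(\hat\theta_1,V_1)-\mu_\infty\|_2\to\|\psi(\hat\theta_1,u_1)-\mu_\infty\|_2.
$$
The limit can be made arbitrarily small, which proves the claim.

The empirical distribution function of the $\mu_G(X_i)$ therefore converges uniformly to $F$ in probability. Fix $\delta>0$. By Theorem 4.2 and (A.2), with probability tending to one every interval contains its $\mu_G(X_i)$, and all but $\delta n$ have length at most $Cr=o(1)$. By uniform continuity of $F$, each unit with such a short interval and with $|F(\mu_G(X_i))-2/3|>2\delta$ is certified. At most $5\delta n+o_P(n)$ units remain, and $\delta$ is arbitrary. ∎

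## Appendix C: Lower Bound Proofs

Assumption 4.1 holds throughout this appendix. Constants do not depend on $n$ or $k$.

### C.1 Sparse Random Alternatives

Partition $[\underline u,\bar u]$ into $K$ equal intervals $\mathcal B_1,\dots,\mathcal B_K$, called blocks, where $K\to\infty$ and $K\le n$. Let $f_j=\int_{u\in\mathcal B_j}p_\vartheta\,dG$.

For each block, take $J\le K^{1/20}$ signed measures $\Delta_{j1},\dots,\Delta_{jJ}$ on $\mathbb R\times\mathcal B_j$, each of total mass zero. Write $f_{jl}=\int p_\vartheta\,d\Delta_{jl}$. Suppose that, for some $\kappa\in(0,1)$,
$$
G+\Delta_{jl}\ge\kappa G,\qquad n\int\frac{f_{jl}^2}{f_j}\le\frac{\kappa\log K}{20}. \tag{C.1}
$$

Draw $\omega_1,\dots,\omega_K$ independently. Each is zero with probability $1-K^{-2/3}$ and is otherwise uniform on $\{1,\dots,J\}$. Set $\Delta_{j0}=0$ and $G_\omega=G+\sum_j\Delta_{j\omega_j}$. Let $\bar P$ be the joint law of $\omega$ and an i.i.d. sample from $G_\omega$. Let $P_0$ denote i.i.d. sampling from $G$.

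**Lemma C.1.** *Suppose a data-dependent rule flags some units with $V_i\in[\underline u,\bar u]$. For each block containing a flagged $V_i$, it names an index $\hat l_j\in\{1,\dots,J\}$. Let $\mathcal M$ be the set of such blocks with $\omega_j=\hat l_j$. For all fixed $\delta>0$ and $j_0\ge1$,*
$$
\limsup_n P_0(\text{at least $\delta n$ units are flagged})\le\limsup_n\bar P(|\mathcal M|\ge j_0).
$$

*Proof.* Augment the data by revealing the block containing each $u_i$. The likelihood ratio of $G_\omega$ to $G$ is then $\prod_jZ_{j\omega_j}$, where $Z_{j0}=1$ and
$$
Z_{jl}=\prod_{i:\,u_i\in\mathcal B_j}\Big(1+\frac{f_{jl}}{f_j}(X_i)\Big).
$$
By (C.1) and Cauchy–Schwarz,
$$
\mathbb E_0\prod_jZ_{j\omega_j}Z_{j\omega_j'}=\Big(1+\sum_j\int\frac{f_{j\omega_j}f_{j\omega'_j}}{f_j}\Big)^n\le K^{\#\{j:\ \omega_j\omega_j'\ne0\}/20}.
$$
Averaging over independent $\omega$ and $\omega'$ gives at most $(1+K^{-4/3+1/20})^K\to1$. The laws of the augmented data under $P_0$ and $\bar P$ are therefore $o(1)$ apart in total variation.

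Next, $\mathbb E_0Z_{jl}=1$ and
$$
\mathbb E_0Z_{jl}^{-1}=\Big(1+\int\frac{f_{jl}^2}{f_j+f_{jl}}\Big)^n\le K^{1/20}.
$$
Call a block good if $K^{-1/4}\le Z_{jl}\le K^{1/4}$ for all $l$. By Markov's inequality, all but $o_P(K)$ blocks are good under $P_0$, and hence under $\bar P$.

Given the augmented data, the $\omega_j$ are independent. In a good block, each nonzero value has conditional probability at least $K^{-2/3}K^{-1/4}/(2J)\ge K^{-29/30}/2$. Fix $\delta'>0$. If at least $\delta'K/2$ good blocks contain flagged units, then $|\mathcal M|$ conditionally dominates a binomial variable with mean at least $\delta'K^{1/30}/4\to\infty$. Hence
$$
P_0(\text{at least $\delta'K$ blocks contain flagged units})\le\bar P(|\mathcal M|\ge j_0)+o(1).
$$

Finally, let $n_j=\#\{i:V_i\in\mathcal B_j\}$. The density of $V_i$ is bounded and $K\le n$, so $\mathbb E_0\sum_jn_j^2\le Cn^2/K$. By the Cauchy–Schwarz and Markov inequalities, the probability that some collection of at most $\delta'K$ blocks contains $\delta n$ observations is at most $C\delta'/\delta^2$. Let $\delta'\downarrow0$. ∎

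### C.2 Proof of Theorem 4.3

Here $\log k\asymp\log n$ and $r\sim\epsilon L$. Take $K=\lfloor\sqrt k/\log^2k\rfloor$, and choose $T$ with $P_0(|\hat\theta_1|>T)<\delta/4$.

Call $x=(t,v)$ *central* if $|t|\le T$ and $v$ lies in a block, at distance at least $2\log k/\sqrt a$ from its endpoints. The excluded part of $[\underline u,\bar u]$ has length $O(1/\log k)$. So fewer than $\delta n/2$ observations are noncentral, with probability tending to one. At central points, $f_G\asymp1$ and $|\mu_G|\le C$.

*Step 1: Local coordinates.* Around a central point $(t_0,v_0)$, with $s_0=e^{v_0/2}$, write
$$
\vartheta=(t_0+s_0\zeta_1,\ v_0+\zeta_2/\sqrt a),\qquad x=(t_0+s_0z_1,\ v_0+z_2/\sqrt a).
$$
Let $\mathcal S=\{|\zeta|_\infty\le\log k\}$. Let $\Phi_\tau$ be the bivariate $\mathcal N(0,\tau^2I)$ density, and let $p(z\mid\zeta)$ be the likelihood in these coordinates. Stirling's and Taylor's formulas give
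$$
p(z\mid\zeta)=\Phi_1(z-\zeta)\{1+O(k^{-1/3})\}\qquad(\zeta\in\mathcal S,\ |z|_\infty\le2\log k). \tag{C.2}
$$
Both $p(\cdot\mid\zeta)$ and $\Phi_1(\cdot-\zeta)$ integrate to one, so their $L^1$ distance is also $O(k^{-1/3})$. For a small enough constant $\tau$, the density of $G$ in the coordinate $\zeta$ is at least $ck^{-1/2}\Phi_\tau$ on $\mathcal S$.

*Step 2: Perturbations.* Put $\beta^2=1+\tau^2$, $\gamma=\tau^2/\beta^2$ and $\Omega^2=c_1L$. Define
$$
\Psi(z)=\int_{[0,1]^2}\sin(\Omega\xi_1z_1)\cos(\Omega\xi_2z_2)\,d\xi=\frac{1-\cos\Omega z_1}{\Omega z_1}\cdot\frac{\sin\Omega z_2}{\Omega z_2},
$$
$$
\psi(\zeta)=\int_{[0,1]^2}e^{\Omega^2|\xi|^2/(2\gamma)}\sin(\Omega\xi_1\zeta_1/\gamma)\cos(\Omega\xi_2\zeta_2/\gamma)\,d\xi.
$$
Under prior $\Phi_\tau$ and standard Gaussian noise, $\zeta\mid z\sim\mathcal N(\gamma z,\gamma I)$. Therefore
$$
\int\Phi_1(z-\zeta)\,\psi(\zeta)\,\Phi_\tau(\zeta)\,d\zeta=\Psi(z)\Phi_\beta(z). \tag{C.3}
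$$
We have $|\Psi|\le1$ and $\int\Psi^2\le C\Omega^{-2}$. Also $\partial_1\Psi\ge\Omega/7$ for $|z|_\infty\le1/\Omega$, and $|\psi|\le B:=e^{\Omega^2/\gamma}$.

Since $L\le C\log k$, we can choose $c_1$ so small that $B\le\min(\epsilon^{-1/2},k^{1/10})$. With $A=c_2\epsilon\Omega$, set
$$
\Delta^\pm(d\zeta)=\pm Ak^{-1/2}\,\psi(\zeta)\,\Phi_\tau(\zeta)\,\mathbb 1_{\mathcal S}(\zeta)\,d\zeta.
$$
These measures are supported in the block of $v_0$. They have mass zero because $\psi$ is odd in $\zeta_1$. Since $AB\to0$, eventually $|\Delta^\pm|\le G/2$.

In each block, take a grid of central points $(t_0,v_0)$ such that every central point of the block has $|z|_\infty\le1/\Omega$ relative to one of them. Use both signs at each grid point. This gives $J=O(\Omega^2\log^2k)$ alternatives, which is eventually below $K^{1/20}$.

*Step 3: Verification of (C.1).* Let
$$
F_0(z)=\int_{\mathcal S}p(z\mid\zeta)\Phi_\tau(\zeta)\,d\zeta,\qquad F_1(z)=\int_{\mathcal S}p(z\mid\zeta)\psi(\zeta)\Phi_\tau(\zeta)\,d\zeta.
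$$
Then $|F_1|\le BF_0$. Step 1 and (C.3) give
$$
\|F_0-\Phi_\beta\|_1=O(k^{-1/3}),\qquad \|F_1-\Psi\Phi_\beta\|_1=O(Bk^{-1/3}).
$$
On the convex cone $|y_1|\le By_0$, the partial derivatives of $y_1^2/y_0$ in $y_0$ and $y_1$ are bounded by $B^2$ and $2B$. Thus
$$
\int\frac{F_1^2}{F_0}\le\int\Psi^2\Phi_\beta+O(B^2k^{-1/3})\le C\Omega^{-2}.
$$
It follows that
$$
n\int\frac{f_{jl}^2}{f_j}\le Cnk^{-1/2}A^2\Omega^{-2}=Cc_2^2\log n.
$$
For small $c_2$, (C.1) holds with $\kappa=1/2$.

*Step 4: Movement of the scores.* Let $x$ be central. Suppose $\omega$ chooses, in the block of $x$, a perturbation $\Delta^\pm$ for which $|z|_\infty\le1/\Omega$. We have
$$
\mu_{G_\omega}(x)-\mu_G(x)=\frac{\int(\theta-\mu_G(x))\,p_\vartheta(x)\,d(G_\omega-G)}{f_{G_\omega}(x)}.
$$
The denominator is of order one. Other blocks contribute $O(\sqrt k\,e^{-c\log^2k})=o(1/n)$ to the numerator.

For the block of $x$, write $\theta-\mu_G(x)=s_0(\zeta_1-z_1)+(t-\mu_G(x))$. By (C.2), (C.3) and the derivative of (C.3) in $z_1$, its contribution is
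$$
\pm\frac A{\sqrt2}\big\{\Phi_\beta(z)\,\partial_1\Psi(z)+O(1)\big\}.
$$
Since $\Omega\to\infty$ and $A\Omega\asymp r$, there is $c_3>0$ such that, for large $n$,
$$
\pm\{\mu_{G_\omega}(x)-\mu_G(x)\}\ge2c_3r. \tag{C.4}
$$

Now apply Proposition 3.1 to $G_\omega$ with $1/n$ in place of $\alpha$. Then $\ell\le C\log n$ and $b\le C$. The $u$-density of $G_\omega$ is bounded, so (B.3) gives $R\le C$ at central points. Thus, with $\bar P$-probability tending to one,
$$
|\mu_i^*-\mu_{G_\omega}(X_i)|\le C\epsilon=o(r)\qquad\text{for all central }X_i. \tag{C.5}
$$

*Step 5: Conclusion.* Flag each central unit with $|CS_i|\le c_3r$. In each block containing flagged units, pick one. Its interval lies in $(-\infty,\,\mu_G(X_i)+c_3r]$ or in $[\mu_G(X_i)-c_3r,\,\infty)$. Name $\Delta^+$ in the first case and $\Delta^-$ otherwise, at a grid point relative to which $X_i$ has $|z|_\infty\le1/\Omega$.

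If $\mathcal M$ is nonempty and (C.5) holds, then (C.4) shows that some interval misses the scores of both oracles. Honesty gives $\bar P(|\mathcal M|\ge1)\le\alpha+o(1)$. Lemma C.1, with $\delta/2$ in place of $\delta$, proves the theorem. ∎

### C.3 Proof of Theorem 5.1(b)

Now $\epsilon\to\infty$. Take $K=\lfloor\min(n,\ \epsilon n/\log n)\rfloor$. Then $n/K=o(\log K)$ and $K/\sqrt k\le1/\epsilon$.

Choose $T$ as before. Call $x$ central if $|t|\le T$ and $v$ lies in a block, at distance at least $\sqrt{\epsilon/k}$ from its endpoints. The excluded part of $[\underline u,\bar u]$ has length $O(\epsilon^{-1/2})$. Again, fewer than $\delta n/2$ observations are noncentral, with probability tending to one.

*Step 1: Perturbations.* Put $D=3\,\mathbb E_G|\theta|+3$. Each block has two alternatives, which I label $+1$ and $-1$. They preserve the law of $u$ and, for $u$ in the block, replace $G(\cdot\mid u)$ by
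$$
\kappa\,G(\cdot\mid u)+(1-\kappa)\,G\big(\cdot\mid u,\ \pm\theta\in[D+3,D+4]\big).
$$
By Assumption 4.1, the density ratio to $G$ lies in $[\kappa,C]$. Hence $n\int f_{jl}^2/f_j\le Cn/K$, and (C.1) holds for any fixed $\kappa$ and large $n$.

Let $x$ be central in a perturbed block $j$. The new component contributes at least $c(1-\kappa)$ to $f_{G_\omega}(x)$. The retained component contributes at most $C\kappa$ to $\int(1+|\theta|)p_\vartheta(x)\,dG_\omega$. Other blocks contribute at most $C\int_{|y|\ge\sqrt{\epsilon/k}}q(y)\,dy=o(1)$ to this integral. These constants do not depend on $\kappa$. Also $\int\theta^2p_\vartheta(x)\,dG_\omega\le C$. For small fixed $\kappa$ and large $n$, therefore,
$$
\omega_j\,\mu_{G_\omega}(x)\ge D+2,\qquad w_{G_\omega,x}(\theta^2)\le C. \tag{C.6}
$$

*Step 2: The oracle's cutoff.* Under $\bar P$, the fraction of perturbed blocks tends to zero, and the second moments of $G_\omega$ are uniformly bounded. We also have
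$$
\sum_i|\mu_i^*|\le\sum_i|\theta_i|,\qquad \mathbb E_{G_\omega}|\mu_{G_\omega}(X_1)|\le\mathbb E_{G_\omega}|\theta|.
$$
By Chebyshev's inequality, the mean absolute score of either oracle is at most $\mathbb E_G|\theta|+1/2$ with probability tending to one. For large $n$, fewer than $\lfloor n/3\rfloor$ scores then have absolute value at least $D$. On this event, every unit with score at least $D$ is selected, and no unit with score at most $-D$ is selected.

*Step 3: Contradicting a certificate.* Flag the certified central units. In each block containing one, pick a flagged unit $i_j$. Name $+1$ if it is certified as not selected, and $-1$ otherwise.

For the distributional oracle, (C.6) shows that any block in $\mathcal M$ produces a false certificate on the event of Step 2.

For the permutation oracle, condition on $\omega$ and the original data. This fixes $\mathcal M$ and the $i_j$, and leaves the $\theta_i$ independent with their posterior laws. By (C.6), when $\mathcal M$ is nonempty, the average
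$$
\frac1{|\mathcal M|}\sum_{j\in\mathcal M}\omega_j\theta_{i_j}
$$
has mean at least $D+2$ and variance at most $C/|\mathcal M|$. Its conditional expectation given also the unordered parameters is $|\mathcal M|^{-1}\sum_{j\in\mathcal M}\omega_j\mu^*_{i_j}$. This has the same mean and no larger variance. So some $j\in\mathcal M$ has $\omega_j\mu_{i_j}^*\ge D$, with conditional probability at least $1-C/|\mathcal M|$. On the event of Step 2, that unit's certificate is false.

For either oracle, honesty thus gives
$$
\limsup_n\bar P(|\mathcal M|\ge j_0)\le\alpha+C/j_0.
$$
Apply Lemma C.1 with $\delta/2$ in place of $\delta$, and let $j_0\to\infty$. ∎
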